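\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{idea}{Idea}

\newcommand{\cov}[1]{\mathbf{#1}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\Half}{\operatorname{Half}}
\newcommand{\Ends}{\operatorname{Ends}}

\title{Zipper Constraints and the Limits of their Lazy Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Shell minimize a combinatorial filter by covering its states with
compatible sets, subject to zipper constraints. There can be exponentially many
such constraints, so they proposed generating them lazily. This paper determines
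how much that can save in the worst case. If an $n$-state filter has a minimizer
with at most $k$ states, the constraints on sets of at most $k$ states suffice.
For filters with polynomially many observations, and $13\le k\le n$, we show that
listing all of these is worst-case optimal up to a factor polynomial in $n$. Some
single-outputting filters with two outputs need $\binom{n}{\le k}/n^{O(1)}$
constraints, however they are chosen, and thus as many as $2^n/n^{O(1)}$. Two
observations already force $2^{\Omega(n)}$ constraints. Stopping early may give
almost no information: there are $n$-state cover filters, of polynomial size and
already minimal, for which any fixed polynomial number of constraints certifies
only a constant lower bound. For single-outputting filters we prove the same with
$O(\log^3 n)$ in place of the constant. The bounds are unconditional. They do not
apply to encodings that add variables for the transitions of the minimizer.
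\end{abstract}

\section{Introduction}

A combinatorial filter is a finite transition system that turns a robot's
observations into estimates or actions~\cite{lavalle}. The size of the smallest
filter for a task measures the memory that the task requires, and computing it is
NP-hard~\cite{okane}. Zhang and Shell~\cite{cover} gave an exact method, which
also handles their \emph{cover filters}, in which a state may permit several
outputs. The method covers the states by as few compatible sets as possible,
subject to \emph{zipper constraints}. Each constraint says that if a certain set
of states is merged, then so is the set of its successors under some observation.

Listing these constraints was a bottleneck in their experiments. They closed by
proposing to generate them lazily: solve the problem with few constraints,
inspect the answer, and add a constraint when it is found to be violated. The
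promise of this plan depends on one question: \emph{How many zipper constraints
are really needed?} NP-hardness does not answer it, because the covering problem
is NP-hard even with no constraints~\cite{general}.

Consider a designer who tries the plan on the filter of
Lemma~\ref{lem:example} below, with $m=20$. It has $43$ states, four observations
and two outputs, and its minimizer has $23$ states. The solver offers a cover
with $22$ sets. Only one set is missing from it, so she adds the violated
constraint and asks again. The solver offers another cover with $22$ sets, from
which a different set is missing. However cleverly she chooses, the solver will
have such an offer until she has added $1{,}048{,}574$ constraints.

We show that this behavior can be as bad as counting allows. Write
$\binom{n}{\le k}=\sum_{j\le k}\binom nj$. The filters in the following three
results have at most $n$ states and polynomially many observations and outputs,
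and $n$ is large.

\begin{enumerate}
\item For $13\le k\le n$, some single-outputting filter with a minimizer of at
most $k$ states needs $\binom{n}{\le k}/n^{O(1)}$ constraints
(Theorem~\ref{thm:exact}). This matches the upper bound of
Lemma~\ref{lem:upper} up to a polynomial factor whose degree is independent
of~$k$.
\item For each fixed $\varepsilon\in(0,1)$, some $n$-state cover filter is already
minimal, yet for $2\le r\le n^{1-\varepsilon}$, any collection of fewer than
$(n^{1-\varepsilon}/r)^r$ constraints is satisfied by a cover with
$r+O(1/\varepsilon)$ sets (Theorem~\ref{thm:multi}).
\item Some $n$-state single-outputting filter is already minimal, yet any $M$
constraints are satisfied by a cover with $O(\log^3(M+2))$ sets
(Theorem~\ref{thm:single}).
\end{enumerate}

In all three the solver knows, at no cost, which sets of states are compatible.
The first construction is explicit. The other two use a probabilistic existence
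argument.

\section{Preliminary Definitions and Problem Description}

\subsection{Filters, covers and zipper constraints}

We use the notions of~\cite{cover}, specialized to deterministic filters, and
write $[m]=\{1,\dots,m\}$.

\begin{definition}[filter]
A \emph{filter} $F=(V,v_0,Y,\delta,C,c)$ has finite sets of states $V$,
observations $Y$ and outputs $C$, an initial state $v_0$ from which every state is
reachable, a partial transition function $\delta:V\times Y\rightharpoonup V$, and
a non-empty set $c(v)\subseteq C$ of permitted outputs for each state. It is
\emph{single-outputting} if every $c(v)$ is a singleton. We say \emph{cover
filter} to stress that this is not required.
\end{definition}

For $U\subseteq V$ and a string $s\in Y^*$, let $\delta(U,s)$ be the set of states
reached by $s$ from states of $U$. A state from which $s$ cannot be traced
contributes nothing. A filter $F'$ \emph{output simulates} $F$ if every string
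that can be traced from the initial state of $F$ can be traced from that of $F'$,
and the outputs at its end in $F'$ are among those at its end in $F$. Let
$\opt(F)$ be the fewest states of such an $F'$. We call $F$ \emph{minimal} if
$\opt(F)=|V|$.

\begin{definition}[compatible set, cover]
A set $U\subseteq V$ is \emph{compatible} if, for every string $s$, the states of
$\delta(U,s)$ have a permitted output in common. A \emph{cover} is a family
$\cov K$ of non-empty compatible sets, its \emph{members}, whose union is $V$. It
\emph{merges} a set $U$ if some member contains $U$.
\end{definition}

This is the group compatibility of~\cite{cover}. In a single-outputting filter,
the compatible sets are the cliques of the compatibility graph. Subsets of
compatible sets are compatible, and so are their images under strings.

\begin{definition}[zipper constraint]
A \emph{zipper constraint} $(U,W)_y$ consists of a compatible set $U$, an
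observation $y$, and the \emph{target} $W=\delta(U,y)$. A cover \emph{violates} it
if it merges $U$ but not $W$, and otherwise \emph{satisfies} it. A cover is
\emph{zipped} if it satisfies all zipper constraints.
\end{definition}

Thus a zipped cover that merges $U$ merges $\delta(U,s)$ for every string $s$. The
following test spares us from checking compatibility directly.

\begin{lemma}\label{lem:test}
Let $\cov K$ be a family of non-empty sets with union $V$. Suppose that the states
of each $K\in\cov K$ have a common output, and that each $\delta(K,y)$, for
$K\in\cov K$ and $y\in Y$, lies in a member. Then $\cov K$ is a zipped cover.
\end{lemma}
\begin{proof}
By induction on $s$, each $\delta(K,s)$ lies in a member and so has a common
output. Hence the members are compatible. If $U\subseteq K$, then
$\delta(U,y)\subseteq\delta(K,y)$ is merged.
\end{proof}

\begin{lemma}[\cite{cover,accel}]
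The least size of a zipped cover of $F$ is $\opt(F)$.
\end{lemma}
\begin{proof}
Given a zipped cover, use its members as states. Start at a member containing
$v_0$, move from $K$ under $y$ to a member containing $\delta(K,y)$, and emit a
common output of $K$. The current member always contains the current state of
$F$, so this filter output simulates $F$. Conversely, let $F'$ output simulate
$F$. For each state of $F'$, collect the states of $F$ reached by the strings that
reach it. The non-empty collections pass the test of Lemma~\ref{lem:test}.
\end{proof}

\subsection{Lazy generation and its cost}

A lazy method repeatedly solves the following problem for a growing set $Z$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Problem: Relaxed Cover}\\[2pt]
\emph{Input:} A filter $F$ and a set $Z$ of zipper constraints of $F$.\\
\emph{Output:} A smallest cover of $F$ that satisfies every constraint in $Z$.}}
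\medskip

\begin{definition}[exact set of constraints]
Let $\opt_Z(F)$ be the size of this smallest cover, so that
$\opt_Z(F)\le\opt(F)$. The set $Z$ is \emph{exact} if equality holds. Let
$\zeta(F)$ be the least size of an exact set.
\end{definition}

The method can stop when a smallest cover satisfying $Z$ turns out to be zipped,
or when $Z$ excludes all covers smaller than a zipped cover already found. In
both cases $Z$ is exact. So the method generates at least $\zeta(F)$ constraints,
whatever solver and selection rule it uses. If it is interrupted, the lower bound
that its constraints certify is $\opt_Z(F)$.

The benchmark for laziness is an eager method that lists all small sets.

\begin{lemma}\label{lem:upper}
Let $F$ have $n$ states, and let $Z_k$ consist of the constraints $(U,W)_y$ with
$|U|\le k$. Every cover with at most $k$ members that satisfies $Z_k$ is zipped.
Hence $\opt_{Z_k}(F)\ge\min\{k+1,\opt(F)\}$, and if $\opt(F)\le k$ then
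$\zeta(F)\le|Y|\binom{n}{\le k}$.
\end{lemma}
\begin{proof}
Let the members be $K_1,\dots,K_j$ with $j\le k$. Suppose that $\delta(K,y)$ is not
merged for some member $K$. For each $i$, choose $u_i\in K$ whose $y$-successor
exists and lies outside $K_i$. Then $U=\{u_1,\dots,u_j\}$ is merged and
$\delta(U,y)$ is not, which violates a constraint in $Z_k$.
\end{proof}

\section{Related work: Three hopes for lazy generation}

Zipped covers correspond to the closed covers that Paull and Unger~\cite{paull}
introduced for incompletely specified sequential machines. That literature has
long faced the large number of compatible sets~\cite{rubin}, and has responded by
discarding dominated sets~\cite{grasselli} or representing them
implicitly~\cite{kam}. Zhang and Shell~\cite{cover} note that the zipper
constraints can be exponentially many. Such counts do not bound $\zeta(F)$ from
below, since most constraints might be irrelevant to the optimum.

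Another response is to change the formulation. Abel and Reineke~\cite{memin}, for
Mealy machines, and Zhang, Rahmani, Shell and O'Kane~\cite{accel}, for filters,
add variables for the transitions of the minimizer and obtain SAT encodings of
polynomial size. The LazySAT method of~\cite{accel} generates clauses of that
encoding, so our bounds do not apply to it. They show instead that no selection
among the original constraints could have replaced the change of formulation. In
this respect they resemble the bounds of Kaibel and Weltge~\cite{kaibel} for
integer programs without additional variables. Those concern descriptions of a
whole feasible set, whereas we ask only for the optimal value of one instance.

Two later papers~\cite{general,fpt} return to zipper constraints and treat them
as a collection of polynomial size. The second explicitly keeps only the
constraints on pairs of states. For any such restriction to be valid on all
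filters, the following would have to hold.

\begin{idea}\label{idea:poly}
Every filter has an exact set of constraints whose size is polynomial in the size
of the filter.
\end{idea}

To examine this, we look for a correct cover and a smaller incorrect one that can
hardly be told apart.

\begin{definition}[critical set]
A set $E\subseteq V$ is \emph{critical} if it is a member of a smallest zipped
cover $\cov K$ such that $\cov K\setminus\{E\}$ is a cover that merges every
proper subset of $E$.
\end{definition}

\begin{lemma}\label{lem:critical}
Every exact set of constraints contains, for each critical set $E$, a constraint
with target $E$. Hence $\zeta(F)$ is at least the number of critical sets.
\end{lemma}
\begin{proof}
Apart from $E$ itself, the covers $\cov K$ and $\cov K\setminus\{E\}$ merge the
same sets. So $\cov K\setminus\{E\}$ satisfies every constraint whose target is
not $E$. It has only $\opt(F)-1$ members.
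\end{proof}

\begin{lemma}\label{lem:example}
Idea~\ref{idea:poly} is false. For each $m\ge2$ there is a single-outputting
filter with $2m+3$ states, four observations and two outputs that has
$\opt(F)=m+3$ and at least $2^m-2$ critical sets.
\end{lemma}
\begin{proof}
The states are $b$, $p$, $q$, and $a_i,x_i$ for $i\in\mathbb Z_m$. Let
$X=\{x_i : i\in\mathbb Z_m\}$. State $b$ outputs black and the others output
white. The initial state is $q$. The table lists all transitions.
\begin{center}
\begin{tabular}{c|l}
observation & transitions\\\hline
\textsf{turn} & $a_i\mapsto a_{i+1}$,\quad $x_i\mapsto x_{i+1}$,\quad $b\mapsto a_0$\\
\textsf{test} & $a_0\mapsto b$,\quad $a_i\mapsto p$ for $i\ne0$,\quad $x_0\mapsto p$\\
\textsf{name} & $q\mapsto p$,\quad $p\mapsto b$,\quad $a_i\mapsto x_i$\\
\textsf{copy} & $p\mapsto q$,\quad $x_i\mapsto x_i$
\end{tabular}
\end{center}
Every state is reachable. The observation \textsf{name} makes $p$ incompatible
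with $q$ and with every $a_i$. The string $\textsf{turn}^{m-i}\,\textsf{test}$
makes $a_i$ incompatible with $x_i$ and with every other $a_j$.

Suppose that a zipped cover has at most $m+2$ members. The $m+2$ states
$b,p,a_0,\dots,a_{m-1}$ are pairwise incompatible, so each lies in exactly one
member and each member contains one of them. Let $K$ be the member containing $p$.
Some member $L$ contains $\delta(K,\textsf{copy})=\{q\}\cup(K\cap X)$. Since
$q\in L$, the member $L$ contains neither $b$ nor $p$, so it contains some $a_i$.
Applying \textsf{name} to $\{q,a_i\}$ shows that $\{p,x_i\}$ is merged. Then
$x_i\in K$, and so $x_i\in L$. But $x_i$ and $a_i$ are incompatible. Hence
$\opt(F)\ge m+3$.

Now let $S$ be a non-empty proper subset of $X$. Take the $m+3$ sets
\[
\{b\},\qquad K=\{p\}\cup S,\qquad E=\{q\}\cup S,\qquad
L_i=\begin{cases}\{a_i,q\}\cup(X\setminus\{x_i\})&\text{if }x_i\in S,\\
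\{a_i\}\cup(X\setminus\{x_i\})&\text{otherwise.}\end{cases}
\]
Each has a common output, their union is $V$, and every proper subset of $X$ lies
in some $L_i$. Under \textsf{turn}, $L_i$ maps into $L_{i+1}$, the sets $K$ and $E$
map to a proper subset of $X$, and $\{b\}$ maps to a single state. Under
\textsf{test}, every image has at most one state, because $x_0\notin L_0$. Under
\textsf{name}, the only images with more than one state are the sets $\{p,x_i\}$
with $x_i\in S$, which lie in $K$. Under \textsf{copy}, $K$ maps to $E$ and the
other sets map to proper subsets of $X$. By Lemma~\ref{lem:test} this is a zipped
cover, and it is a smallest one.

Finally, $E\setminus\{q\}\subseteq K$, and $E\setminus\{x_i\}\subseteq L_i$ for
each $x_i\in S$. So $E$ is critical for every choice of~$S$.
\end{proof}

\begin{corollary}
For each $m\ge 2$ there is a single-outputting filter $F'$ with $8m+12$ states,
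two observations and two outputs such that $\zeta(F')\ge2^m-2$.
\end{corollary}
\begin{proof}
Let $F$ be the filter above, with observations $y_0,\dots,y_3$. Give $F'$ the
states $V\times\mathbb Z_4$, the initial state $(q,0)$, and the observations
$\alpha:(v,i)\mapsto(v,i+1)$ and $\beta:(v,i)\mapsto(\delta(v,y_i),0)$, the latter
where defined. Color $(v,0)$ black, $(v,1)$ and $(v,2)$ white, and $(v,3)$ like
$v$.

Around each $\alpha$-cycle, position $0$ is the only black position followed by a
white one. So each compatible set lies in one layer $V\times\{i\}$. In a zipped
cover of $F'$, the members in layer $i$ project to a zipped cover of $F$. Indeed,
a power of $\alpha$ reveals their outputs in $F$, and
$\alpha^{(j-i)\bmod 4}\beta\alpha^i$ acts on the layer as $y_j$. Conversely, a
zipped cover $\cov K$ of $F$ gives the zipped cover
$\{K\times\{i\}:K\in\cov K,\ i\in\mathbb Z_4\}$ of $F'$. Hence
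$\opt(F')=4\opt(F)$, and $E\times\{0\}$ is critical whenever $E$ is.
\end{proof}

The example leaves room for two weaker hopes. It needs about $2^{n/2}$
constraints, far fewer than $2^n$, and its minimizer is large. Moreover, its
incorrect covers are too small by only one.

\begin{idea}\label{idea:save}
In the worst case, a careful choice of constraints saves a superpolynomial factor
over Lemma~\ref{lem:upper}, at least for some range of minimizer sizes.
\end{idea}

\begin{idea}\label{idea:approx}
Polynomially many well-chosen constraints always give a good approximation to
$\opt(F)$.
\end{idea}

Neither is claimed in~\cite{cover}, but either would give lazy generation a
worst-case justification. Section~\ref{sec:exact} refutes the first, for
polynomially many observations, and Section~\ref{sec:approx} refutes the second.

\section{A tight bound for single-outputting filters}\label{sec:exact}

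In Lemma~\ref{lem:example}, a member containing $q$ names a state $x_i$. It may
not contain that state, yet it forces that state into the member containing $p$.
We keep this mechanism and change how states are named. Names will be spelled
with $o(n)$ auxiliary states, and each member will be free to choose its name.

\subsection{Dials}

Fix integers $B\ge2$ and $\ell\ge1$. The \emph{dial states} are $u_{i,j}$ for
$i\in[\ell]$ and $j\in\mathbb Z_{2B}$. We call $u_{i,j}$ and $u_{i,j+B}$
\emph{opposite}. A \emph{reading} is a vector $\rho\in\mathbb Z_{2B}^\ell$, and its
opposite is $\bar\rho=\rho+(B,\dots,B)$. A reading selects half of each dial, and
we also record the two ends of each half:
\[
\Half(\rho)=\{u_{i,\rho_i+j}: i\in[\ell],\ 0\le j<B\},\qquad
\Ends(\rho)=\{u_{i,\rho_i},\,u_{i,\rho_i+B-1}: i\in[\ell]\}.
\]
The sets $\Half(\rho)$ and $\Half(\bar\rho)$ partition the dial states, and
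neither contains an opposite pair. Also $|\Ends(\rho)|=2\ell$.

\begin{lemma}\label{lem:dial}
(a) $\Ends(\rho')\subseteq\Half(\rho)$ if and only if $\rho'=\rho$.
(b) A set that contains exactly one state of each opposite pair contains
$\Ends(\rho)$ for some reading $\rho$.
\end{lemma}
\begin{proof}
(a) Clearly $\Ends(\rho)\subseteq\Half(\rho)$. If $u_{i,\rho'_i}\in\Half(\rho)$,
then $\rho'_i=\rho_i+j$ with $0\le j<B$. The other end has offset
$j+B-1\le2B-2$ from $\rho_i$, and this is less than $B$ only if $j=0$.

(b) On dial $i$ the set contains some states and omits others. So there is a
position $\rho_i$ such that it contains $u_{i,\rho_i}$ and omits $u_{i,\rho_i-1}$.
It then contains the opposite of the latter, which is $u_{i,\rho_i+B-1}$.
\end{proof}

\subsection{The filter}

Let $m$ and $h$ be positive integers such that
\begin{equation}\label{eq:params}
B^\ell\ge m^2,\qquad(\ell+1)^2\le m,\qquad\kappa:=2h+2\ell+2<m.
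\end{equation}
The filter $F(m,h,B,\ell)$ has the following states:
\begin{itemize}
\item the \emph{tokens} $X=\{x_1,\dots,x_m\}$ and the dial states;
\item the \emph{address states}: choose distinct strings
$\sigma_1,\dots,\sigma_h\in[B]^\ell$, define the \emph{addresses}
$A_j=\{g_{i,\sigma_j(i)}:i\in[\ell]\}$, and take the states in
$A_1\cup\dots\cup A_h$;
\item the states $\Omega=\{\omega_1,\dots,\omega_{2\ell}\}$, the states
$a_1,\dots,a_{2\ell}$, and four states $b,p,q,z$.
\end{itemize}
There are at most $m+3\ell B+4\ell+4\le m+7\ell B$ states. The initial state is
$b$. It outputs black, and all other states output white.

There are $(2B)^\ell/2\ge m^2$ pairs of opposite readings. We can therefore fix a
map $\varphi$ from readings to tokens such that every ordered pair of tokens,
equal or not, is $(\varphi(\rho),\varphi(\bar\rho))$ for some $\rho$.

The following pairs of states are called \emph{conflicts}:
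\begin{itemize}
\item any two of $p,a_1,\dots,a_{2\ell}$, and each of these with $q$ and with each
address state;
\item opposite dial states, and address states $g_{i,j},g_{i,j'}$ with $j\ne j'$;
\item each $\omega_i$ with $a_i$ and with each address state;
\item $z$ with $p$.
\end{itemize}
The observations are as follows. Each has only the transitions listed.
\begin{enumerate}
\item[(O1)] For each state $v$, an observation $b\mapsto v$.
\item[(O2)] For each conflict $\{v,v'\}$, an observation with $v\mapsto b$ and
$v'\mapsto p$.
\item[(O3)] Two observations that permute $X$ and generate all its permutations.
\item[(O4)] For each address $A_j$ and dial state $u$, an observation that maps
$\{x_1,\dots,x_{\ell+1}\}$ bijectively to $A_j\cup\{u\}$.
\item[(O5)] For each reading $\rho$, observations $\textsf{name}_\rho$ and
$\textsf{test}_\rho$. Both map $\Ends(\rho)$ bijectively to $\Omega$. In addition,
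$\textsf{name}_\rho$ has $q\mapsto\varphi(\rho)$, and $\textsf{test}_\rho$ has
$\varphi(\rho)\mapsto z$.
\item[(O6)] An observation \textsf{copy}, with $p\mapsto q$ and $x\mapsto x$ for
all $x\in X$.
\end{enumerate}
Type (O1) makes every state reachable, and type (O2) makes every conflict
incompatible. These two devices appear in~\cite[Theorem~17]{general}.

\subsection{Its optimum and its critical sets}

\begin{lemma}\label{lem:lower}
Every zipped cover of $F(m,h,B,\ell)$ has more than $\kappa$ members.
\end{lemma}
\begin{proof}
Suppose that a zipped cover has at most $\kappa$ members.

First we show that it merges every $A_j\cup\{u\}$. Since $\kappa<m$, it merges two
tokens. By (O3) it merges every pair of tokens. If $\nu$ is the largest number of
tokens in a member, then $\kappa\,\nu(\nu-1)\ge m(m-1)$, so
$\nu\ge\sqrt m\ge\ell+1$. By (O3) again, $\{x_1,\dots,x_{\ell+1}\}$ is merged, and
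(O4) gives the claim.

Next we count members. Opposite dial states conflict, so each address lies in at
least two members. No member contains two addresses, because their union contains
a conflict. The $2\ell+2$ states $b,p,a_1,\dots,a_{2\ell}$ are incompatible with
one another and with all address states. This accounts for $2h+2\ell+2=\kappa$
distinct members. Hence each address lies in exactly two members, each of
$b,p,a_1,\dots,a_{2\ell}$ lies in exactly one, and there are no other members.

The two members containing $A_j$ contain all dial states between them. So each
contains exactly one state of each opposite pair. By Lemma~\ref{lem:dial}(b),
every member that contains an address contains some $\Ends(\rho)$.

Let $K$ be the member containing $p$. No other member can contain $\Omega$, since
it contains $b$, some $a_i$, or an address. Let $L$ be a member containing
$\delta(K,\textsf{copy})=\{q\}\cup(K\cap X)$. The state $q$ is incompatible with
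$b$, $p$ and every $a_i$. So $L$ contains an address, and hence some
$\Ends(\rho)$. Put $x=\varphi(\rho)$.

The set $\delta(L,\textsf{name}_\rho)=\Omega\cup\{x\}$ is merged, so it lies in
$K$. Thus $x\in K\cap X\subseteq L$. Then
$\delta(L,\textsf{test}_\rho)=\Omega\cup\{z\}$ is merged, so it too lies in $K$.
But $z$ conflicts with $p$.
\end{proof}

\begin{lemma}\label{lem:many}
The filter $F=F(m,h,B,\ell)$ has $\opt(F)=\kappa+1$. For every $S\subseteq X$ with
$1\le|S|\le2h$, the set $\{q\}\cup S$ is critical.
\end{lemma}
\begin{proof}
By the choice of $\varphi$, there are readings $\rho_1,\dots,\rho_h$, possibly
with repetitions, such that
$S=\{\varphi(\rho_j),\varphi(\bar\rho_j):j\in[h]\}$. Take the $\kappa+1$ sets
\begin{align*}
&\{b\},\qquad K=\{p\}\cup\Omega\cup S,\qquad E=\{q\}\cup S,\\
&D_i=\{a_i,z\}\cup(\Omega\setminus\{\omega_i\})\cup X
&&(i\in[2\ell]),\\
&L_{j,\rho}=\{q\}\cup A_j\cup\Half(\rho)\cup(X\setminus\{\varphi(\rho)\})
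&&(j\in[h],\ \rho\in\{\rho_j,\bar\rho_j\}).
\end{align*}
Each has a common output and none contains a conflict. Their union is $V$, even
without $E$. We check the remaining condition of Lemma~\ref{lem:test} for each
type of observation.

Under (O1) and (O2), every image has at most one state. Under (O3), every image
lies in $X\subseteq D_1$. Under (O4), every image lies in some $A_j\cup\{u\}$,
which lies in $L_{j,\rho_j}$ or in $L_{j,\bar\rho_j}$.

Under $\textsf{name}_\rho$ or $\textsf{test}_\rho$, every image lies in
$\Omega\cup X\cup\{z\}$. If a member does not contain $\Ends(\rho)$, its image
omits some $\omega_i$ and so lies in $D_i$. If it does contain $\Ends(\rho)$, then
by Lemma~\ref{lem:dial}(a) it is some $L_{j,\rho}$. In that case
$\varphi(\rho)\in S$ and $\varphi(\rho)\notin L_{j,\rho}$. Its two images are
therefore $\Omega\cup\{\varphi(\rho)\}$ and $\Omega$, and both lie in $K$.

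Under \textsf{copy}, $K$ maps to $E$ and every other member maps into $X$.

So the cover is zipped, and by Lemma~\ref{lem:lower} it is a smallest one. We have
$E\setminus\{q\}\subseteq K$. For $x\in S$, we have
$E\setminus\{x\}\subseteq L_{j,\rho}$ for a member with $\varphi(\rho)=x$. Hence
$E$ is critical.
\end{proof}

\subsection{Choosing the parameters}

Large dials cost states, while many dials cost members of the cover. Taking $B$
near $n/k$, but no larger than about $\sqrt n$, keeps both losses polynomial.

\begin{theorem}\label{thm:exact}
There is an absolute constant $\gamma$ such that the following holds for all
sufficiently large $n$ and all $k$ with $13\le k\le n$. Some single-outputting
filter $F$ with at most $n$ states, at most $n^7$ observations, two outputs and
$\opt(F)\le k$ has at least $n^{-\gamma}\binom{n}{\le k}$ critical sets. In
particular,
\[
\zeta(F)\ \ge\ n^{-\gamma}\binom{n}{\le k},
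\]
which is $2^n/n^\gamma$ when $k=n$.
\end{theorem}
\begin{proof}
With $k'=\min\{k,\lfloor n/2\rfloor\}$ we have
$\binom{n}{\le k}\le(n+1)\binom n{k'}$. So it suffices to assume $k\le n/2$ and to
obtain $\binom nk/n^{O(1)}$ critical sets. Set
\[
B=\min\{\lfloor n/k\rfloor,\lceil\sqrt n\rceil\},\quad
\ell=\lceil 2\log_Bn\rceil,\quad m=n-7\ell B,\quad
h=\Big\lfloor\frac{k-2\ell-3}2\Big\rfloor .
\]
Then $B\ge2$, $Bk\le n$, $n^2\le B^\ell\le n^3$ and $\ell\le2\log_2n+1$. Also
$m=n-o(n)$ and $k-2h\le2\ell+4$. There are two cases.
\begin{enumerate}
\item[(i)] If $B=\lceil\sqrt n\rceil$, then $\ell\le4$, and $h\ge1$ because
$k\ge13$.
\item[(ii)] Otherwise $n/k<B+1\le\lceil\sqrt n\rceil$. Then $k>\sqrt n/2$, so
$2h\ge k/2$ for large $n$.
\end{enumerate}
In both cases $\kappa+1\le k\le n/2$, so \eqref{eq:params} holds for large $n$.
The filter $F(m,h,B,\ell)$ has at most $n$ states. It has at most
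$2(2B)^\ell+O(n^2)\le n^7$ observations, since $(2B)^\ell\le B^{2\ell}\le n^6$. By
Lemma~\ref{lem:many}, its optimum is at most $k$ and it has at least
$\binom m{2h}$ critical sets.

It remains to compare $\binom m{2h}$ with $\binom nk$. Using $1-x\ge e^{-2x}$ for
$0\le x\le1/2$, and $Bk\le n$,
\[
\binom mk\Big/\binom nk=\prod_{i=0}^{k-1}\Big(1-\frac{7\ell B}{n-i}\Big)
\ge\Big(1-\frac{14\ell B}n\Big)^k\ge e^{-28\ell}=n^{-O(1)}.
\]
Moreover,
\[
\binom m{2h}\Big/\binom mk=\prod_{j=2h+1}^k\frac j{m-j+1}
\ge\Big(\frac{2h}n\Big)^{2\ell+4}.
\]
In case (i) this is at least $n^{-12}$. In case (ii) we have
$2h/n\ge k/(2n)>1/(2B+2)\ge B^{-3}$, so it is at least $B^{-6\ell-12}\ge n^{-30}$.
\end{proof}

By Lemma~\ref{lem:upper}, every filter with these parameters has
$\zeta(F)\le n^7\binom{n}{\le k}$, even if its states permit several outputs. The
worst case is thus determined up to a polynomial factor, and
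Idea~\ref{idea:save} is false.

\section{Generalizing to approximate lower bounds}\label{sec:approx}

We now build minimal filters for which every small $Z$ leaves $\opt_Z(F)$ small.
The plan is to find a small random cover that is unlikely to violate any one
constraint. A constraint with a small target will probably hold because its
target is merged. One with a large target will probably hold because its source
is not merged. This is in the spirit of Angluin's approximate
fingerprints~\cite{angluin}, in which each query rules out very few candidates.

\subsection{From a core to a minimal filter}

\begin{definition}[core]
An \emph{$(n,t)$-core} $H$ is a filter without an initial state or a reachability
requirement, on a state set $Q$ with $|Q|\le n/2$, together with compatible sets
$R_1,\dots,R_n\subseteq Q$. These have a common size $d$ with
$1\le d\le n^{1-2/t}$, and no two of them have a compatible union.
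\end{definition}

A core may have small zipped covers, since nothing forces the $R_j$ to be merged.
We add states so that any zipped cover with fewer than $n$ members would have to
merge them all.

\begin{lemma}\label{lem:pool}
Fix an integer $t\ge3$ and let $n$ be sufficiently large. Every $(n,t)$-core $H$
extends to a minimal $n$-state filter $F$ with the same output set and $O(n^{2t})$
new observations, single-outputting if $H$ is, that has the following property.
Let $\cov L$ be a random zipped cover of $H$ with at most $\lambda$ members, and
let
\[
\mu=\max_{j\in[n]}\ \max_{W\subseteq R_j}\
(t+1)\Big(\frac t{t+1}\Big)^{|W|}\Pr[\cov L\text{ does not merge }W].
\]
Then $\opt_Z(F)\le\lambda+t+1$ for every set $Z$ of zipper constraints with
$\mu|Z|<1$.
\end{lemma}
\begin{proof}
\emph{Construction.} Add a \emph{pool} $P$ of $N=n-|Q|\ge n/2$ new states, all with
the same single output. Let the initial state $v_0$ be one of them. Call
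$S\subseteq P$ \emph{large} if $|S|\ge n^{1-1/t}/2$.

There are maps $\eta_0,\dots,\eta_n:P\to[d]$ such that every large set is mapped
onto $[d]$ by at least one of them. This is the standard existence argument for
dispersers. A uniformly random map fails on a given large set with probability at
most $d\,e^{-|S|/d}\le n\exp(-n^{1/t}/2)\le1/2$. So $n+1$ independent maps all
fail on it with probability at most $2^{-n-1}$, and there are at most $2^n$ sets.

The observations of $H$ keep their transitions and have none on $P$. The new
observations are:
\begin{itemize}
\item an \emph{entry} observation $v_0\mapsto v$ for each state $v$;
\item a \emph{short} observation for each partial map from $P\cup Q$ to $P$ that
is defined on at most $t$ states;
\item a \emph{hash} observation for each $\eta_i$ and $R_j$, which maps $P$ to
$R_j$ by $\eta_i$ followed by a fixed bijection $[d]\to R_j$.
\end{itemize}
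The family consisting of $P$ and all non-empty compatible sets of $H$ passes the
test of Lemma~\ref{lem:test}. So $P$ is compatible, and compatible sets of $H$
remain compatible in $F$. Incompatible sets of $H$ remain incompatible, by the
same strings as before.

\emph{Minimality.} Suppose that a zipped cover has fewer than $n$ members. It
merges two states, so by the short observations it merges every pair in $P$. Let
$\nu$ be the largest number of pool states in a member. Then
$n\binom\nu2\ge\binom N2$, so $\nu\ge t$ for large $n$. By the short observations
again, every $t$-subset of $P$ is merged. Hence
\[
\frac1n\le\binom\nu t\Big/\binom Nt\le\Big(\frac\nu N\Big)^t,
\]
and some member contains a large set. By the hash observations, every $R_j$ is
merged. No member contains two of these sets, so there are at least $n$ members, a
contradiction.

\emph{A random cover.} Label each pool state uniformly from $\{0,\dots,t\}$,
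independently of the other labels and of $\cov L$. Let $P_i$ be the set of pool
states whose label is not $i$. The non-empty $P_i$ and the members of $\cov L$
form a cover $\cov K$ of $F$ with at most $\lambda+t+1$ members.

Consider a constraint $(U,W)_y$. If $y$ is an observation of $H$, it is satisfied,
because $\cov L$ is zipped and the $P_i$ have empty images. If $y$ is an entry
observation, then $|W|\le1$ and $W$ is merged. If $y$ is short, then $W$ consists
of at most $t$ pool states. These miss some label $i$, so $W\subseteq P_i$.

Finally, let $y$ be a hash observation. Then $W\subseteq R_j$ for some $j$, and $U$
contains at least $|W|$ pool states. A violation requires that these states lie in
a single $P_i$, which has probability at most $(t+1)(t/(t+1))^{|W|}$. It also
requires the independent event that $\cov L$ does not merge $W$. So each
constraint is violated with probability at most $\mu$. If $\mu|Z|<1$, some outcome
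of $\cov K$ satisfies all of $Z$.
\end{proof}

\subsection{Cover filters}

With several outputs per state, the removal of a single state can reconcile all
the $R_j$ at once.

\begin{theorem}\label{thm:multi}
Fix $\varepsilon\in(0,1)$. For every sufficiently large $n$ there is a minimal
cover filter $F$ with $n$ states, $n^{O(1/\varepsilon)}$ observations and at most
$2n$ outputs such that, for every integer $r$ with $2\le r\le n^{1-\varepsilon}$
and every set $Z$ of zipper constraints,
\[
|Z|<\Big(\frac{n^{1-\varepsilon}}r\Big)^r\quad\Longrightarrow\quad
\opt_Z(F)\le r+\frac2\varepsilon+2 .
\]
\end{theorem}
\begin{proof}
Let $t=\lfloor2/\varepsilon\rfloor+1$, $m=\lfloor n^{1-2/t}\rfloor-2$ and
$g=\lceil\sqrt n\rceil$. The core has no observations. Its state set $Q$ consists
of a set $X$ of $m$ tokens and of states $\mathit{row}_i,\mathit{col}_i$ for
$i\in[g]$. Its output set is $C=X\cup[g]^2$, and
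\[
c(x)=C\setminus\{x\},\qquad c(\mathit{row}_i)=X\cup(\{i\}\times[g]),\qquad
c(\mathit{col}_j)=X\cup([g]\times\{j\}).
\]
The set $X\cup\{\mathit{row}_i,\mathit{col}_j\}$ has exactly one common output,
namely $(i,j)$. Any $n$ of these sets make an $(n,t)$-core. Let $F$ be the filter
given by Lemma~\ref{lem:pool}.

For each token $x$, the set $Q\setminus\{x\}$ has the common output $x$. Choose a
uniformly random $r$-subset $T$ of $X$ and put
$\cov L=\{Q\setminus\{x\}:x\in T\}$. This is a cover because $r\ge2$, and it is
trivially zipped. It fails to merge $W$ exactly when $T\subseteq W$. If $|W|=w$,
that has probability at most $\binom wr/\binom mr$. For $w\ge r$,
\[
\binom wr\Big(\frac t{t+1}\Big)^w
=t^r\cdot\binom wr\Big(\frac1{t+1}\Big)^r\Big(\frac t{t+1}\Big)^{w-r}\le t^r,
\]
since a binomial probability is at most $1$. As $2/t<\varepsilon$, we have
$m\ge t(t+1)n^{1-\varepsilon}$ for large $n$. Therefore
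\[
\mu\le\frac{(t+1)\,t^r}{\binom mr}\le\Big(\frac{t(t+1)\,r}m\Big)^r
\le\Big(\frac r{n^{1-\varepsilon}}\Big)^r,
\]
and Lemma~\ref{lem:pool} gives $\opt_Z(F)\le r+t+1$.
\end{proof}

Thus Idea~\ref{idea:approx} is false. For fixed $a>0$ and large $n$, any $n^a$
constraints certify at most $a/(1-\varepsilon)+2/\varepsilon+4$, while the true
optimum is $n$.

The trade-off is close to the best possible. Apply Lemma~\ref{lem:upper} with
$k=r+\lfloor2/\varepsilon\rfloor+2$. It shows that
$n^{O(1/\varepsilon)}(en/r)^r$ constraints push $\opt_Z(F)$ above
$r+2/\varepsilon+2$, and the theorem shows that $(n^{1-\varepsilon}/r)^r$ are
needed to do so.

\subsection{Single-outputting filters}

A large gap also occurs with one output per state. The core uses linear orders in
which a given element precedes a few given others. These are the suitable families
of orders studied by Dushnik~\cite{dushnik} and Spencer~\cite{spencer}.

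\begin{theorem}\label{thm:single}
For every sufficiently large $n$ there is a minimal single-outputting filter $F$
with $n$ states, $O(n^8)$ observations and two outputs such that every set $Z$ of
zipper constraints has $\opt_Z(F)=O(\log^3(|Z|+2))$. The implied constants are
absolute.
\end{theorem}
\begin{proof}
Let $g_1=g_2=\lfloor\sqrt n/3\rfloor$ and $g_3=10$. The core has a black state
$b$, and a white state $(i,a,a')$ for each $i\in[3]$ and distinct $a,a'\in[g_i]$.
For each $i$ and $a<a'$ it has an observation that sends $(i,a,a')$ to $b$, fixes
$(i,a',a)$, and has no other transitions. These two states are then incompatible.
A white set with no such reversed pair has images with at most one state. So any
family of such sets that covers the white states, together with $\{b\}$, is a
zipped cover.

For each $(a_1,a_2,a_3)\in[g_1]\times[g_2]\times[g_3]$, let
\[
R(a_1,a_2,a_3)=\{(i,a_i,a'): i\in[3],\ a'\in[g_i]\setminus\{a_i\}\}.
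\]
Each of these sets is compatible, and the union of any two contains a reversed
pair. For large $n$ there are $10g_1^2\ge n$ of them, each has size
$2g_1+7\le\sqrt n$, and $|Q|\le2n/9+91\le n/2$. So any $n$ of them make an
$(n,4)$-core. Let $F$ be the filter given by Lemma~\ref{lem:pool}.

A triple of linear orders, one on each $[g_i]$, defines the set of all $(i,a,a')$
such that $a$ precedes $a'$ in the $i$th order. This set has no reversed pair.
Given an integer $r\ge1$, let $\cov L$ consist of $\{b\}$, the sets of one fixed
triple and of its reverse, and the sets of $10r(r+1)^2$ independent uniformly
random triples. It is a zipped cover of the core.

Let $W\subseteq R(a_1,a_2,a_3)$ have $w_i$ states with first coordinate $i$. The
set of a random triple contains $W$ with probability $\prod_i1/(w_i+1)$. If
$|W|\le r$, this is at least $1/(10(r+1)^2)$, so $\cov L$ fails to merge $W$ with
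probability at most $e^{-r}\le(4/5)^r$. If $|W|>r$, then
$(4/5)^{|W|}\le(4/5)^r$. Hence $\mu\le5(4/5)^r$, and
\[
|Z|<\tfrac15(5/4)^r\quad\Longrightarrow\quad\opt_Z(F)\le10r(r+1)^2+8 .
\]
The least $r$ that satisfies the hypothesis is $O(\log(|Z|+2))$.
\end{proof}

\section{Consequences for the reduction to SAT}

The CNF formula of~\cite[Section~6]{cover} asks for a zipped cover within a given
budget of members. It has clauses for covering and compatibility, and a block of
clauses, with its own auxiliary variables, for each zipper constraint. To prove
optimality, a solver must refute the formula with budget $\opt(F)-1$.

\begin{corollary}
Every unsatisfiable subformula of the formula with budget $\opt(F)-1$ contains
clauses from at least $\zeta(F)$ blocks. For the filters of
Theorem~\ref{thm:exact} with $k=n$, every refutation of it therefore uses at least
$2^n/n^\gamma$ of its clauses.
\end{corollary}
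\begin{proof}
Let $Z$ be the set of constraints whose blocks the subformula meets. If $Z$ is not
exact, some cover within the budget satisfies $Z$. That cover gives an assignment
satisfying the subformula.
\end{proof}

One might try stronger conditions on which sets are merged, such as constraints
that follow whole strings or that combine several zipper constraints. The bound on
the number of sets involved remains, as long as no optimal solution is excluded.

\begin{corollary}
Let $\mathcal U$ be a family of sets of states. Let $\Phi$ be any condition on
covers that depends only on which sets in $\mathcal U$ are merged. Suppose that
$\Phi$ holds for every smallest zipped cover and fails for every cover with fewer
members. Then $\mathcal U$ contains every critical set. For the filters of
Theorem~\ref{thm:exact}, $|\mathcal U|\ge n^{-\gamma}\binom{n}{\le k}$.
\end{corollary}
\begin{proof}
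Let $\cov K$ witness that $E$ is critical. Then $\Phi$ holds for $\cov K$ and
fails for $\cov K\setminus\{E\}$. These covers merge the same sets apart from $E$,
so $E\in\mathcal U$.
\end{proof}

\section{Conclusion}

For filters with polynomially many observations, lazy generation of zipper
constraints saves at most a polynomial factor, in the worst case, over listing the
constraints on all sets no larger than the minimizer. If it is stopped after
polynomially many constraints, it may certify only a constant lower bound for a
cover filter that is already minimal. These worst-case results leave open how it
performs on filters that arise in practice, and they support the use of
formulations with transition variables~\cite{accel,memin}. Two quantitative
questions remain: the worst-case growth rate of $\zeta(F)$ for a fixed number of
observations, and whether the cube in Theorem~\ref{thm:single} can be removed.

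\begin{thebibliography}{99}

\bibitem{lavalle}
S.~M. LaValle, ``Sensing and filtering: A fresh perspective based on preimages
and information spaces,'' \emph{Foundations and Trends in Robotics}, vol.~1,
no.~4, pp.~253--372, 2010.

\bibitem{okane}
J.~M. O'Kane and D.~A. Shell, ``Concise planning and filtering: Hardness and
algorithms,'' \emph{IEEE Transactions on Automation Science and Engineering},
vol.~14, no.~4, pp.~1666--1681, 2017.

\bibitem{cover}
Y.~Zhang and D.~A. Shell, ``Cover combinatorial filters and their minimization
problem,'' in \emph{Algorithmic Foundations of Robotics XIV}, Springer, 2021,
pp.~90--106. Extended version: arXiv:2002.07153.

\bibitem{general}
Y.~Zhang and D.~A. Shell, ``A general class of combinatorial filters that can be
minimized efficiently,'' arXiv:2209.04567, 2022.

\bibitem{accel}
Y.~Zhang, H.~Rahmani, D.~A. Shell, and J.~M. O'Kane, ``Accelerating combinatorial
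filter reduction through constraints,'' in \emph{IEEE International Conference on
Robotics and Automation}, 2021. arXiv:2011.03471.

\bibitem{paull}
M.~C. Paull and S.~H. Unger, ``Minimizing the number of states in incompletely
specified sequential switching functions,'' \emph{IRE Transactions on Electronic
Computers}, vol.~EC-8, pp.~356--367, 1959.

\bibitem{rubin}
F.~Rubin, ``Worst case bounds for maximal compatible subsets,'' \emph{IEEE
Transactions on Computers}, vol.~C-24, pp.~830--831, 1975.

\bibitem{grasselli}
A.~Grasselli and F.~Luccio, ``A method for minimizing the number of internal
states in incompletely specified sequential networks,'' \emph{IEEE Transactions
on Electronic Computers}, vol.~EC-14, pp.~350--359, 1965.

\bibitem{kam}
T.~Kam, T.~Villa, R.~Brayton, and A.~Sangiovanni-Vincentelli, ``A fully implicit
algorithm for exact state minimization,'' Memorandum UCB/ERL M93/79, University
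of California, Berkeley, 1993.

\bibitem{memin}
A.~Abel and J.~Reineke, ``MeMin: SAT-based exact minimization of incompletely
specified Mealy machines,'' in \emph{IEEE/ACM International Conference on
Computer-Aided Design}, 2015.

\bibitem{kaibel}
V.~Kaibel and S.~Weltge, ``Lower bounds on the sizes of integer programs without
additional variables,'' \emph{Mathematical Programming}, vol.~154, pp.~407--425,
2015. arXiv:1311.3255.

\bibitem{fpt}
Y.~Zhang and D.~A. Shell, ``A fixed-parameter tractable algorithm for
combinatorial filter reduction,'' arXiv:2309.06664, 2023.

\bibitem{angluin}
D.~Angluin, ``Negative results for equivalence queries,'' \emph{Machine
Learning}, vol.~5, pp.~121--150, 1990.

\bibitem{dushnik}
B.~Dushnik, ``Concerning a certain set of arrangements,'' \emph{Proceedings of
the American Mathematical Society}, vol.~1, pp.~788--796, 1950.

\bibitem{spencer}
J.~Spencer, ``Minimal scrambling sets of simple orders,'' \emph{Acta Mathematica
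Academiae Scientiarum Hungaricae}, vol.~22, pp.~349--353, 1971.

\end{thebibliography}
\end{document}
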